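# A short proof of the risk bound for a data-driven wavelet estimator in the convolution structure density model, with a correction at the critical exponent

Claude

*Autonomous unpublished manuscript*

**Abstract:** In 2024, Cao stated $L^p$ risk bounds for a data-driven wavelet estimator of a bounded, compactly supported density in a Besov ball $B^s_{r,q}$. The setting is the convolution structure density model with at most polynomial ill-posedness. We give a short proof under weaker assumptions on the wavelet and the noise. The risk at a point is bounded by the largest bias, after each bias is truncated at its own noise level, and all the rates then come from summing a minimum of geometric sequences. This proves Cao's bound unless $p$ is critical and $q>r$. In that case the published bound is false: we prove it with an extra factor $(\ln n)^{1-r/q}$, and show that this estimator needs the factor on all sufficiently large balls.

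**Keywords:** wavelets; Besov spaces; deconvolution; point-wise selection; critical exponent

**Mathematics Subject Classification:** 42C40, 62G07, 62G20

## 1. Introduction and preliminary

The convolution structure density model of Lepski and Willer [13, 14] describes a sample in which each observation may be corrupted by an additive error. One observes independent copies $Z_1,\dots,Z_n$ $(n\ge3)$ of
$$Z=X+\varepsilon Y. \tag{1.1}$$
The variables $X,Y,\varepsilon$ are independent, $Y$ has a known density $g$, and $\varepsilon$ is Bernoulli with known parameter $\alpha\in[0,1]$. The target is the density $f$ of $X$.

For $\alpha=0$ the observations are direct. Donoho et al. [6] analysed wavelet thresholding on Besov balls in this case, and Goldenshluger and Lepski [9] analysed a point-wise choice among kernel estimators. For $\alpha=1$ the problem is deconvolution, treated with wavelets by Fan and Koo [8], Li and Liu [15], and Cao and Zeng [3].

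For general $\alpha$, Lepski and Willer [13, 14] obtained lower bounds and adaptive kernel estimators, while Liu and Wu [16] studied the point-wise risk of wavelet estimators. Cao [2] then considered the $L^p$ risk of a wavelet estimator whose level is selected at each point. His proof follows the method of [9]. It divides the interval into level sets of the oracle risk, chooses an auxiliary resolution for each set, and bounds the measure of the set through a maximal bias.

This paper gives a simpler proof of Cao's main result, [2, Theorem 1.2], which needs none of these steps. We also correct the statement in one boundary case.

Write $g^{ft}(t)=\int g(x)e^{-itx}dx$ and $G_\alpha=1-\alpha+\alpha g^{ft}$. Our only condition on the noise is

(T1) $\ |G_\alpha(t)|\gtrsim(1+|t|)^{-\beta}$ for all $t\in\mathbb R$, where $\beta\ge0$, and $\beta=0$ if $\alpha<1$.

This $\beta$ is denoted by $\beta(\alpha)$ in [2]. The symbols $\lesssim$, $\gtrsim$ and $\sim$ hide positive constants that do not depend on $n$, $f$, the point $x$ or the resolution level. We write $\wedge$ for the minimum, $\vee$ for the maximum, and $t_+=t\vee0$.

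Let $\phi$ be a real orthonormal scaling function with wavelet $\psi$. We take $\phi$ to be $\ell$-regular, that is, of class $C^\ell$ with rapidly decreasing derivatives of orders $0,\dots,\ell$. Put $\phi_{jk}=2^{j/2}\phi(2^j\cdot-k)$, define $\psi_{jk}$ likewise, and let $P_jf=\sum_k\langle f,\phi_{jk}\rangle\phi_{jk}$. Regularity gives
$$|\phi^{ft}(t)|\lesssim(1+|t|)^{-\ell},\qquad \sup_y\sum_k|\phi(y-k)|<\infty,\qquad \|P_jf\|_\infty\lesssim\|f\|_\infty. \tag{1.2}$$
For $0<s<\ell$ and $r,q\in[1,\infty]$, the Besov norm is
$$\|f\|_{B^s_{r,q}}=\|(\langle f,\phi_{0k}\rangle)_k\|_{l^r}+\Big\|\Big(2^{j(s+\frac12-\frac1r)}\|(\langle f,\psi_{jk}\rangle)_k\|_{l^r}\Big)_{j\ge0}\Big\|_{l^q}.$$
We use three textbook facts about it.

**Lemma 1.1.** [10, 18] *Let $0<s<\ell$ and $r,q\in[1,\infty]$. Then:*

*(i) $\|(2^{js}\|P_jf-f\|_r)_{j\ge0}\|_{l^q}\lesssim\|f\|_{B^s_{r,q}}$;*

*(ii) $B^s_{r,q}$ embeds continuously in $B^{s-1/r}_{\infty,\infty}$ if $s>1/r$;*

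*(iii) any two $\ell$-regular wavelet bases give equivalent norms.*

Let $\mathcal F=\mathcal F^s_{r,q}(M,L)$ be the set of densities supported in $[-L,L]$ with $\|f\|_{B^s_{r,q}}\le M$ and $\|f\|_\infty\le M$. This is the class considered in [2].

### *1.1. Data-driven wavelet estimator and main results*

Assume (T1) and $\ell>\beta+1$. The linear estimator of level $j\ge0$, as in [2, 16], is $\widehat f_j(x)=\frac1n\sum_{i=1}^nW_{j,x}(Z_i)$, where
$$W_{j,x}(z)=2^j\sum_k(K_j\phi)(2^jz-k)\,\phi(2^jx-k),\qquad (K_j\phi)(z)=\frac1{2\pi}\int e^{itz}\frac{\phi^{ft}(t)}{G_\alpha(-2^jt)}\,dt.$$
Set
$$a=\beta+\tfrac12,\qquad \tau=\sqrt{\frac{\ln n}{n}},\qquad u_j=\tau2^{ja},\qquad \mathcal H=\{j\ge0:u_j\le1\}=\{0,\dots,J\}.$$
Thus $J\lesssim\ln n$ and $u_J>2^{-a}$. For a constant $\lambda>0$, the thresholds
$$U_j=\sqrt\lambda\,u_j+\lambda\tau^22^{j(\beta+1)}$$
increase with $j$. On $\mathcal H$ they satisfy $\sqrt\lambda\,u_j\le U_j\le(\sqrt\lambda+\lambda)u_j$. Define
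$$\widehat R_j(x)=\max_{j\le k\le J}\Big[|\widehat f_j(x)-\widehat f_k(x)|-U_j-U_k\Big]_+ .$$
Let $j_0(x)$ be a measurable minimizer of $\widehat R_j(x)+2U_j$ over $\mathcal H$, and put
$$\widehat f_n(x)=\widehat f_{j_0(x)}(x). \tag{1.3}$$
This is exactly the estimator of [2], since the terms with $j'<j$ in [2, (1.7)] vanish.

Write $B_j(x)=|P_jf(x)-f(x)|$. Let $M_1$ be the constant in Lemma 2.1 below, which depends only on $\phi$, $M$ and (T1).

**Theorem 1.1.** *Assume (T1), $\ell>\beta+1$, $1\le p<\infty$ and $\lambda\ge4M_1p$. For every density with $\|f\|_\infty\le M$ and almost every $x$,*
$$E|\widehat f_n(x)-f(x)|^p\lesssim\tau^p+\max_{j\in\mathcal H}\big(B_j(x)\wedge u_j\big)^p .$$

The usual oracle bound is a minimum over levels, and integrating it requires tracking where each level is best. The bound above is a maximum, so it can be replaced by a sum and integrated term by term.

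To state the rates, put $p_*=r+\frac{2sr}{2\beta+1}$, with $p_*=\infty$ if $r=\infty$, and
$$\theta=\begin{cases}\dfrac{s}{2s+2\beta+1},&p<p_*;\\[2mm] \dfrac{sr}{(2\beta+1)p},&p\ge p_*,\ s\le\frac1r;\\[2mm] \dfrac{s-\frac1r+\frac1p}{2(s-\frac1r)+2\beta+1},&p\ge p_*,\ s>\frac1r.\end{cases}$$

**Theorem 1.2.** *Assume (T1), $\ell>\beta+1$, $0<s<\ell$, $r,q\in[1,\infty]$, $1\le p<\infty$ and $\lambda\ge4M_1p$. Then*
$$\sup_{f\in\mathcal F}E\|\widehat f_nI_{[-L,L]}-f\|_p^p\lesssim\Big(\frac{\ln n}n\Big)^{\theta p}\times\begin{cases}(\ln n)^{1-r/q},&p=p_*\text{ and }q>r;\\ 1,&\text{otherwise.}\end{cases}$$

**Theorem 1.3.** *Assume (T1), $\ell>\beta+1$, $0<s<\ell$, $1\le r<q\le\infty$ and $p=p_*$. For each $L>0$ there is $M_0$ such that, for any fixed $M\ge M_0$ and $\lambda>0$ and all large $n$,*
$$\sup_{f\in\mathcal F}E\|\widehat f_nI_{[-L,L]}-f\|_p^p\gtrsim\Big(\frac{\ln n}n\Big)^{\theta p}(\ln n)^{1-r/q}.$$

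**Remark 1.1.** Cao assumes (T1), $\ell>3\beta+1$ and boundedness of $G_\alpha'$ and $G_\alpha''$, and takes $\lambda>4M_1p$. These conditions imply ours. His statement has no extra logarithm, so by Theorem 1.3 it fails for large $M$ when $p=p_*$ and $q>r$. Theorem 1.2 proves it for all other indices.

The gap lies in the derivation of [2, (3.6) and (3.8)]. At $p=p_*$, a geometric sum there has ratio one and of order $\ln n$ terms. For example, if $\alpha=0$, $s=r=1$, $q=\infty$, $p=3$ and $M$ is large, the maximal risk has order $(\ln n)^2/n$ rather than $(\ln n)/n$.

**Remark 1.2.** Several ideas used below come from earlier work.

- Balancing bias and noise at each point, and then summing over scales, goes back to Lepski, Mammen and Spokoiny [12]; see also [11]. This is the closest antecedent of our argument. A recent version for regression under $L^2$ loss, which uses a maximal bias, is in [1, Appendix B]. Our simplification is to express the balance as in Theorem 1.1.
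- The truncated bias is an analogue of the ideal risk of Donoho and Johnstone [5].
- Section 2 consists of standard arguments. In particular, Proposition 2.2 is the Goldenshluger–Lepski comparison used in [2, 9, 14].
- At the critical exponent, the upper bounds of [9, 14] for Nikol'skii classes ($q=\infty$) contain the same extra logarithm as ours. Logarithms depending on $q$ occur for wavelet thresholding in [6, 7]. Spreading a perturbation over many levels, as we do for Theorem 1.3, is a known device in the critical case [7].

## 2. Two propositions

The first proposition controls the noise and the second controls the selection rule. We begin with the moments of $W_{j,x}$.

**Lemma 2.1.** *Assume (T1), $\ell>\beta+1$ and $\|f\|_\infty\le M$. Then $E\widehat f_j(x)=P_jf(x)$, and there is a constant $M_1$ such that, for all $j\ge0$ and $x$,*
$$\|W_{j,x}\|_\infty\le M_12^{j(\beta+1)},\qquad EW_{j,x}(Z)^2\le M_12^{2ja}.$$

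*Proof.* By (T1) and (1.2), $|\phi^{ft}(t)/G_\alpha(-2^jt)|\lesssim2^{j\beta}(1+|t|)^{\beta-\ell}$. Hence $\|K_j\phi\|_\infty\lesssim2^{j\beta}$ and, by Plancherel's theorem, $\|K_j\phi\|_2\lesssim2^{j\beta}$. The triangle inequality and (1.2) give $\|W_{j,x}\|_\infty\lesssim2^{j(\beta+1)}$ and $\|W_{j,x}\|_2\lesssim2^{ja}$. The density $(1-\alpha)f+\alpha f*g$ of $Z$ is at most $M$, so both bounds follow.

Since $Ee^{ivZ}=G_\alpha(-v)Ee^{ivX}$, Fubini's theorem and Fourier inversion give $E(K_j\phi)(2^jZ-k)=E\phi(2^jX-k)$. Therefore $EW_{j,x}(Z)=P_jf(x)$. □

**Bernstein's inequality.** [17] *If $V_1,\dots,V_n$ are i.i.d. real variables with $|V_i|\le A$ and $EV_i^2\le v$, then for $t>0$,*
$$P\Big\{\Big|\frac1n\sum_{i=1}^n(V_i-EV_i)\Big|>\sqrt{\frac{2vt}n}+\frac{4At}{3n}\Big\}\le2e^{-t}.$$

**Proposition 2.1.** *Under the assumptions of Lemma 2.1, let $0<c\le1$ and $x\in\mathbb R$. The event*
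$$\mathcal A_c(x)=\big\{|\widehat f_j(x)-P_jf(x)|\le cU_j\ \text{ for all }j\in\mathcal H\big\}$$
*fails with probability at most $2(J+1)\,n^{-c^2\lambda/(2M_1)}$.*

*Proof.* Apply Bernstein's inequality to the real variables $W_{j,x}(Z_i)$ with $t=c^2\lambda\ln n/(2M_1)$. By Lemma 2.1, the deviation level is at most $cU_j$. Now add the probabilities over $j\in\mathcal H$. □

**Proposition 2.2.** *Let $x,y\in\mathbb R$, $j\in\mathcal H$ and $d\ge0$. If $|\widehat f_k(x)-y|\le U_k+d$ for $j\le k\le J$, then*
$$|\widehat f_n(x)-y|\le5(U_j+d).$$

*Proof.* We omit $x$. The hypothesis gives $\widehat R_j\le2d$. By the definitions of $\widehat R$ and $j_0$,
$$|\widehat f_{j_0}-\widehat f_j|\le\widehat R_{j\wedge j_0}+U_j+U_{j_0}\le(\widehat R_j+2U_j)+(\widehat R_{j_0}+2U_{j_0})\le2(\widehat R_j+2U_j)\le4(U_j+d).$$
It remains to add $|\widehat f_j-y|\le U_j+d$. □

Taking $y=f(x)$ and $d=\max_{j\le k\le J}B_k(x)+\max_{k\in\mathcal H}[|\widehat f_k(x)-P_kf(x)|-U_k]_+$ recovers the oracle inequality [2, Theorem 1.1], with the same constants.

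## 3. Proofs

*Proof of Theorem 1.1.* Fix $x$ with $f(x)\le M$, and put
$$m=\tau\vee\max_{k\in\mathcal H}\big(B_k(x)\wedge u_k\big).$$
We claim that some $j\in\mathcal H$ satisfies
$$u_j\lesssim m\qquad\text{and}\qquad B_k(x)\lesssim m\quad(j\le k\le J). \tag{3.1}$$
If $u_J>m$, take the first $j$ with $u_j>m$. As $u_0=\tau\le m$, we have $j\ge1$ and $u_j=2^au_{j-1}\le2^am$. For $j\le k\le J$, the inequality $B_k(x)\wedge u_k\le m<u_k$ forces $B_k(x)\le m$. If $u_J\le m$, take $j=J$; then $B_J(x)\lesssim1\lesssim u_J\le m$ by (1.2). This proves the claim.

On $\mathcal A_1(x)$, Proposition 2.2 with $y=f(x)$ and (3.1) give $|\widehat f_n(x)-f(x)|\lesssim m$. The complement of $\mathcal A_1(x)$ has probability $\lesssim n^{-2p}\ln n$ by Proposition 2.1. There we use Lemma 2.1, which gives $|\widehat f_n(x)-f(x)|\le M_12^{J(\beta+1)}+M\lesssim n$. Hence
$$E|\widehat f_n(x)-f(x)|^p\lesssim m^p+n^{-p}\ln n\lesssim m^p.\qquad\square$$

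*Proof of Theorem 1.2.* Let $f\in\mathcal F$ and $\sigma=(s-\frac1r)_+$. Note that $p_*=r+sr/a$ and $(\ln n/n)^{\theta p}=\tau^{2\theta p}$, where
$$2\theta p=\frac{sp}{s+a}\quad(p<p_*),\qquad 2\theta p=\frac{sr+\sigma(p-r)}{\sigma+a}\quad(p\ge p_*).$$
The second expression is at most $p-r$, with equality at $p=p_*$. Thus $\tau^p\le\tau^{2\theta p}$ in all cases, and by Theorem 1.1 it suffices to bound
$$\sum_{j\in\mathcal H}T_j,\qquad T_j=\int_{-L}^L(B_j(x)\wedge u_j)^p\,dx.$$
Lemma 1.1(i) and (ii), together with (1.2) when $\sigma=0$, give $\|B_j\|_r\lesssim2^{-js}$ and $\|B_j\|_\infty\lesssim2^{-j\sigma}$. Suppose first that $r\le p$. Then $T_j\le2Lu_j^p$ and $T_j\le\|B_j\|_r^r\,(u_j\wedge\|B_j\|_\infty)^{p-r}$, so
$$T_j\lesssim\min\big\{u_j^p,\ \ 2^{-jsr}u_j^{p-r},\ \ 2^{-jsr}2^{-j\sigma(p-r)}\big\}. \tag{3.2}$$
These three sequences are geometric in $j$. The first increases, the third decreases, and the second equals $\tau^{p-r}2^{ja(p-p_*)}$. The minimum of an increasing and a decreasing geometric sequence sums to at most a constant times their value at the real index where they cross.

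(i) If $p<p_*$, use the first two sequences. They cross where $u_j=2^{-js}$, that is, $2^{-j}=\tau^{1/(s+a)}$. Their value there is $\tau^{2\theta p}$.

(ii) If $p>p_*$, use the last two. They cross where $u_j=2^{-j\sigma}$, that is, $2^{-j}=\tau^{1/(\sigma+a)}$. Their value there is again $\tau^{2\theta p}$.

(iii) If $p=p_*$, Hölder's inequality and Lemma 1.1(i) give
$$\sum_{j\in\mathcal H}T_j\le\sum_{j\in\mathcal H}u_j^{p-r}\|B_j\|_r^r=\tau^{p-r}\sum_{j=0}^J\big(2^{js}\|B_j\|_r\big)^r\lesssim\tau^{2\theta p}(\ln n)^{(1-r/q)_+}.$$

Finally, if $p<r\le\infty$, then $p<p_*$ and Hölder's inequality on $[-L,L]$ gives $T_j\lesssim u_j^p\wedge2^{-jsp}$. These two sequences cross at the same index, and with the same value, as in (i). □

The upper bounds are now proved. The remaining argument serves only to show that the extra logarithm cannot be removed.

*Proof of Theorem 1.3.* We add to a smooth density a perturbation that lives on about $\ln n$ levels and stays below every threshold.

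Fix a $C^\infty$ density $f_0$ supported in $[-L,L]$ and positive on $[0,L/2]$. Put $M_0=1+(\|f_0\|_\infty\vee\|f_0\|_{B^s_{r,q}})$. Let $\eta$ be an $\ell$-regular Daubechies wavelet [4], supported in an interval $[0,D]$. Its moments of orders $0,\dots,\ell-1$ vanish, so it is the $\ell$-th derivative of a function supported in $[0,D]$.

*Step 1: the perturbation.* Define real numbers $j_1,j_2$ by $2^{j_1(s+a)}=2^{j_2(\sigma+a)}=1/\tau$, where $\sigma=(s-\frac1r)_+<s$. Let $\mathcal J$ be the set of integers in the middle third of $[j_1,j_2]$. Then $N=|\mathcal J|\sim\ln n$. For some $\gamma>0$, all large $n$ and all $j\in\mathcal J$,
$$2^{js}u_j=2^{(j-j_1)(s+a)}\ge n^{\gamma},\qquad 2^{j\sigma}u_j=2^{(j-j_2)(\sigma+a)}\le n^{-\gamma}. \tag{3.3}$$
Put $\mu_j=N^{-r/q}(2^{js}u_j)^{-r}$. By (3.3), $\sum_{j\in\mathcal J}\mu_j\to0$, and $2^j\mu_j\ge N^{-r/q}(2^{j\sigma}u_j)^{-r}\ge1$ for large $n$.

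We can therefore choose sets $S_j\subset\mathbb Z$ with $|S_j|=\lceil2^j\mu_j\rceil\sim2^j\mu_j$ such that the intervals $2^{-j}[k,k+D]$ $(j\in\mathcal J,\ k\in S_j)$ are disjoint and lie in $[0,L/2]$. Indeed, placing them from left to right takes length at most $2(D+1)\sum_j\mu_j$. For a constant $\kappa\in(0,1]$ to be fixed, let
$$w_j(x)=\kappa u_j\sum_{k\in S_j}\eta(2^jx-k),\qquad w=\sum_{j\in\mathcal J}w_j,\qquad f=f_0+w.$$
Then $\int w=0$, and $\|w\|_\infty\to0$ by (3.3). Lemma 1.1(iii) gives
$$\|w\|_{B^s_{r,q}}\lesssim\kappa\,\big\|(2^{js}u_j\mu_j^{1/r})_{j\in\mathcal J}\big\|_{l^q}=\kappa .$$
Hence $f\in\mathcal F$ for small $\kappa$ and large $n$. Since the supports are disjoint and $p=p_*$,
$$\|w\|_p^p\sim\kappa^p\sum_{j\in\mathcal J}u_j^p\mu_j=\kappa^p\tau^{p-r}N^{1-r/q}. \tag{3.4}$$

*Step 2: its projections are small.* For $j\le i$, (1.2) gives $\|P_iw_j\|_\infty\lesssim\kappa u_j$. For $j>i$, note that $w_j$ is the $\ell$-th derivative of a compactly supported function of size $\lesssim\kappa u_j2^{-j\ell}$. Integrating by parts $\ell$ times gives $|\langle w_j,\phi_{ik}\rangle|\lesssim\kappa u_j2^{-(j-i)\ell}2^{-i/2}$, and so $\|P_iw_j\|_\infty\lesssim\kappa u_j2^{-(j-i)\ell}$.

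As $0<a<\ell$, summing over $j$ yields $\|P_iw\|_\infty\lesssim\kappa u_i$. We fix $\kappa$, independently of $n$, so small that $f\in\mathcal F$ and $\|P_iw\|_\infty\le U_i/2$ for all $i\in\mathcal H$.

*Step 3: the estimator misses $w$.* Let $X$ have density $f$. By Proposition 2.1, for large $n$ the event $\mathcal A_{1/2}(x)$ has probability at least $1/2$ for every $x$. Since $f_0\in B^s_{\infty,\infty}$, on this event
$$|\widehat f_i(x)-f_0(x)|\le\tfrac12U_i+\|P_iw\|_\infty+\|P_if_0-f_0\|_\infty\le U_i+C2^{-is}\qquad(i\in\mathcal H).$$
Apply Proposition 2.2 with $y=f_0(x)$, $j=\lfloor j_1\rfloor\in\mathcal H$ and $d=C2^{-js}$. It gives $|\widehat f_n(x)-f_0(x)|\lesssim\tau^{s/(s+a)}$. Because $sp/(s+a)=p-r$, we obtain on $\mathcal A_{1/2}(x)$
$$|w(x)|^p\lesssim|\widehat f_n(x)-f(x)|^p+\tau^{p-r}.$$
Taking expectations over this event and integrating over $[-L,L]$, we find
$$\|w\|_p^p\lesssim E\|\widehat f_nI_{[-L,L]}-f\|_p^p+\tau^{p-r}.$$
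Since $q>r$, (3.4) shows that $\tau^{p-r}=o(\|w\|_p^p)$. The theorem follows from (3.4), $N\sim\ln n$ and $p-r=2\theta p$. □

## 4. Conclusions

Under (T1), with a sufficiently regular wavelet and a sufficiently large threshold constant, the rates of the estimator (1.3) for bounded, compactly supported Besov densities follow from Theorem 1.1 and one sum over levels. This proves Cao's bound when $p\ne p_*$ or $q\le r$. When $p=p_*$ and $q>r$, the maximal risk on sufficiently large balls exceeds that bound by a factor of exact order $(\ln n)^{1-r/q}$. This lower bound concerns the estimator (1.3) only; we make no claim about the minimax risk.
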